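# Quantifier Reversal Under Persistent Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A single ReLU recurrent neural network (RNN) can approximate a given continuous function to any accuracy if it is run long enough. The known constructions rely on exactly tuned weights and give no protection against errors that accumulate over time. We show that exact tuning is unnecessary. For every continuous $f$ on $[0,1]^d$ we construct one RNN, of hidden dimension $O(d)$, that receives its input once and has the following property. For every $\epsilon>0$ there is an $\eta>0$ such that the output eventually comes within $\epsilon$ of $f(x)$ and stays there forever, even if an adversary changes every weight and every neuron by up to $\eta$ at every step. The network knows neither $\epsilon$ nor $\eta$.

For Lipschitz functions, runtime and bit precision are both $\epsilon^{-O(d)}$, which is optimal up to the absolute constant in the exponent. For $f(x)=x$ we obtain a finite network that stores a real number indefinitely under noise, with an error that vanishes with the noise level. We also show that no ReLU RNN whose states approach equilibria or periodic orbits can do this.

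## 1 Introduction

In the universal approximation theorem [4] and its quantitative successors, the network is chosen after the error tolerance. Hutter, Abadie, and Bölcskei [1] proposed to choose one recurrent network first and to meet each tolerance by waiting, and they carried this out for univariate polynomials. The paradigm has since been extended to continuous functions on an interval [2] and, with sharp rates, to several variables [3]. Its motivation in [1] is hardware with little memory, and that paper closes by asking what happens under quantization and reduced precision. We study this question for arbitrary bounded errors.

**Definition 1.** Let $\rho(v)=\max\{0,v\}$, acting componentwise. An RNN $\mathcal R$ of hidden dimension $m$ is given by weights $A_h\in\mathbb R^{m\times m}$, $A_x\in\mathbb R^{m\times d}$, $A_o\in\mathbb R^{1\times m}$, $b_h\in\mathbb R^m$, $b_o\in\mathbb R$. For $\eta\ge0$, an *$\eta$-run* with input $x\in[0,1]^d$ is any pair of sequences with $h[-1]=0$ and
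$$
\big\|h[t]-\rho\big(A_hh[t-1]+A_xx\,\mathbb 1_{\{t=0\}}+b_h\big)\big\|\le\eta,\qquad |y[t]-A_oh[t]-b_o|\le\eta,\qquad t\in\mathbb N_0 .
$$

The paradigm of [1] reads
$$
\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\ \exists\,t_0:\quad \text{every $0$-run satisfies }\sup_{t\ge t_0}|y[t]-f(x)|\le\epsilon. \tag{1}
$$
Our aim is the stronger statement
$$
\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\ \exists\,t_0,\ \eta>0:\quad \text{every $\eta$-run satisfies }\sup_{t\ge t_0}|y[t]-f(x)|\le\epsilon. \tag{2}
$$
An RNN as in (2) is said to approximate $f$ *robustly*.

On a bounded time interval, (2) would follow from (1) by continuity. On an unbounded one there are two obstacles. A general $f$ has to be read from the digits of finitely many weights, and reading digits amplifies errors exponentially. Moreover, $x$ has to be remembered forever, and a neuron that holds a real number also adds up every error it receives. The second obstacle is already present for $f(x)=x$. Our main result overcomes both.

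**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $d\in\mathbb N$ and every continuous $f:[0,1]^d\to[-1,1]$, there is an RNN of hidden dimension at most $Cd$, with weights bounded by $C$, such that for all $r\in(0,1/2]$ and $x\in[0,1]^d$, every $2^{-B}$-run with input $x$ satisfies*
$$
|y[t]-f(x)|\le\omega_f(r)+r\qquad\text{whenever}\quad\min\{t,B\}\ge r^{-Cd}.
$$
*The RNN depends on $f$ only through eight real numbers.*

Here $\omega_f$ is the modulus of continuity of $f$. Corollary 10 extends the theorem to perturbations of all weights, including those equal to zero.

The construction divides time into infinitely many interleaved levels, each responsible for a finer resolution than the one before. Perturbations may corrupt all levels above some index $K$, which the network cannot know. We arrange that the levels up to $K$ keep to their schedule forever, and that they limit how much the higher levels can change the stored values. Section 2 reduces the problem to the iteration of a piecewise affine map, Section 3 builds the schedule, and Section 4 the machine it controls. Theorem 2 is proved in Section 5, and Section 6 contains the converse results.

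**Notation.** All norms and distances are taken in the maximum norm. A box is a product of compact intervals, called its sides, which may be single points. $D(\kappa)$ is the closed $\kappa$-neighborhood of $D$. Clipping to a box means coordinatewise projection onto it. Constants in $O(\cdot)$ are absolute.

### 1.1 Relationship to earlier work on finite precision and noise

The closest result is [3, Theorem 9], which attains error $O((1+\min\{t,B\})^{-1/d})$ for Lipschitz functions in $B$-bit fixed-point arithmetic. There the network is chosen after $B$, its weights lie exactly on the grid, and the only errors are those of a prescribed rounding rule. In Theorem 2 one network serves all $B$ and all perturbations, at the price of a constant factor in the exponent.

The fragility of analog memory is known in neuroscience as the fine-tuning problem [5, 6]. Near a continuum of equilibria, the general bound on the memory error grows linearly in time [6]. Bistable units prevent the drift, but only at a resolution fixed by their number [7]. Our memory can be viewed as infinitely many such units held in two real variables. At each fixed noise level it distinguishes finitely many inputs, in agreement with [8]. Noise-tolerant simulations of Turing machines, such as [9], use discrete inputs and unbounded states.

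Several ingredients are classical. The clock is an infinitely renormalizable flat-topped tent map, and its combinatorics come from kneading theory [10, 11, 12]. Stacks stored in real numbers are taken from [13]. Making short computations recur inside long ones goes back to Hooper [14], and hierarchical error correction to Gács [15]. Borrowing a register of unknown content and restoring it afterwards is the idea behind catalytic computation [16].

## 2 Realizing iterated maps by RNNs

It is easier to design a map with several layers than a single recurrent layer. The layers can then be arranged in a cycle, a standard device (see [2, 3]). We verify that this arrangement tolerates perturbations.

Given a map $\Phi$ and an initial point $X_0$, an *$\eta$-orbit* is a sequence with $\|X[0]-X_0\|\le\eta$ and $\|X[t+1]-\Phi(X[t])\|\le\eta$ for all $t$.

**Lemma 3.** *Let $\Phi$ be a feed-forward ReLU network from a space to itself, with $L=O(1)$ affine layers of dimension at most $W\ge2$. Let $X_0(x)$ and the scalar readout $\pi(X)$ be affine, and let all coefficients be $O(1)$. Then there are an RNN of hidden dimension $O(W)$, with weights $O(1)$, and a number $\Gamma=W^{O(1)}$ such that the following holds. For $\eta\le1/\Gamma$, every $\eta$-run with input $x$ determines a $\Gamma\eta$-orbit from $X_0(x)$ with*
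$$
|y[t]-\pi(X[\lfloor t/L\rfloor])|\le\Gamma\eta,\qquad \|h[t]\|\le\Gamma\,(1+\|X[\lfloor t/L\rfloor]\|).
$$

*Proof.* Take $L$ groups of neurons, indexed modulo $L$. Group $0$ is meant to hold $\rho(\pm X)$, and group $j\ge1$ the $j$-th hidden layer of $\Phi$ at $X$. Each group also holds $\rho(\pm\pi(X))$. The intended content $H_j$ of group $j$ equals $\rho(U_j(H_{j-1}))$ for an affine map $U_j$, where the passage from group $L-1$ to group $0$ replaces $X$ by $\Phi(X)$. Give each group a token $c_j$, represented as a difference of two neurons, and use the updates
$$
c_j\leftarrow\rho(3c_{j-1}-1)-\rho(3c_{j-1}-2),\qquad H_j\leftarrow\rho\big(U_j(H_{j-1})-M(1-c_{j-1})\mathbf 1\big),
$$
where $M\ge2$ exceeds all biases of the $U_j$ by at least $2$.

One more neuron, with bias $1$ and no inputs, equals $0$ at time $-1$ and $1$ afterwards. It allows the effective biases at time $0$ to differ from the later ones. We use it to start with $X_0(x)$ in group $0$, with $c_0=1$, and with all other groups and tokens equal to zero. The output is the sum over all groups of $\rho(\pi(X))-\rho(-\pi(X))$.

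The token update is constant near $0$ and near $1$, so token errors do not accumulate. A group has negative preactivations if its predecessor and that predecessor's token are both close to zero. For a suitable $\Gamma$, induction therefore shows that at time $t$ each $c_j$ is within $O(\eta)$ of $\mathbb 1_{\{j\equiv t\}}$, and that $\|H_j\|\le\eta$ for $j\not\equiv t$. The group $j\equiv t$ receives its intended update up to an error $O(\eta)$. Decode $X[k]$ from group $0$ at time $kL$. Each $U_j$ is $O(W)$-Lipschitz and $L=O(1)$, so the claims follow. ∎

## 3 A clock that withstands perturbations

We next build a scalar recursion whose signs spell out infinitely many prescribed words, the first most often, the second less often, and so on. Under small perturbations, any given number of these words will still be spelled correctly for all time. For $\Lambda\ge10$, put
$$
T_{\Lambda,w}(\zeta)=w-\Lambda\,\rho(|\zeta|-1),\qquad \beta(\Lambda)=\frac{\Lambda}{\Lambda-2}.
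$$
A word $v\in\{+,-\}^{L-1}$ is *admissible* if it begins with $+--+$, ends with $+$, has no adjacent minus signs other than $v_2v_3$, and has an even number of plus signs.

The first lemma says that, after spelling an admissible word, the map returns as a map of the same family.

**Lemma 4.** *Let $\Lambda\ge10$, let $v\in\{+,-\}^{L-1}$ be admissible, and put $\Lambda'=\Lambda^L$. For every $w'\in[1,\beta(\Lambda')]$ there is a $w\in[1,\beta(\Lambda)-\Lambda^{-3}]$, depending continuously on $w'$, such that $T=T_{\Lambda,w}$ has the following properties.*

1. *If $|\zeta|\le\beta(\Lambda')$, then $T^L(\zeta)=T_{\Lambda',w'}(\zeta)$, and $1+\Lambda^{-3}\le v_jT^j(\zeta)\le\beta(\Lambda)$ for $1\le j<L$.*
2. *If $|\zeta|\le w+\Lambda^{-3}$, then $|T(\zeta)|\le w$.*

*Proof.* Put $\lambda=1/\Lambda$, and define $E_*$ and $E^*$ by
$$
E_*=\lambda(2+E_*+2\lambda),\qquad E^*=\lambda(2+2E^*).
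$$
Then $2\lambda<E_*<E^*=\beta(\Lambda)-1\le1/4$. For $E\in[E_*,E^*]$ and $|\tau|\le1+\lambda^2$, define backwards
$$
\zeta_L=\tau,\qquad e_j=\lambda(1+E-\zeta_{j+1}),\qquad \zeta_j=v_j(1+e_j),\qquad j=L-1,\dots,1.
$$
We show by downward induction that
$$
-1-E^*\le\zeta_j\le1+E-\lambda^2,\qquad 2\le j\le L. \tag{3}
$$
Note that (3) for $\zeta_{j+1}$ gives $\lambda^3\le e_j\le E^*$. Thus (3) is clear if $j=L$ or $v_j=-$.

If $v_j=+$, then $j\ge4$, and we claim that $\zeta_{j+1}\ge-1-\lambda$. This needs an argument only when $j+1<L$ and $v_{j+1}=-$. In that case $v_{j+2}=+$ by admissibility, so $e_{j+1}\le\lambda E\le\lambda$. The claim gives $e_j\le\lambda(2+E+\lambda)\le E-\lambda^2$, where we used $E\ge E_*$. This proves (3). In particular, $T_{\Lambda,1+E}(\zeta_j)=\zeta_{j+1}$ for $1\le j<L$.

Now take $\tau=w'$, which is allowed because $\beta(\Lambda')-1\le3\lambda^5$. The prefix $+--+$ gives
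$$
e_1=\lambda(2+E+e_2),\qquad e_2=\lambda(2+E+e_3),\qquad e_3\le\lambda E,
$$
so $2\lambda\le e_2<E^*$. Hence $e_1-E$ is nonnegative at $E=E_*$ and negative at $E=E^*$. It is affine in $(E,\tau)$, so it has a unique zero $E\in[E_*,E^*)$, which depends affinely on $w'$. Fix this $E$ and set $w=1+E$. Then $\zeta_1=w$ for $\tau=w'$, and
$$
E-e_2=\lambda(e_2-e_3)\ge\lambda^2,\qquad E^*-E=\lambda(2E^*-E-e_2)\ge\lambda^3 .
$$
The second inequality gives the stated range of $w$. The first gives $T(w+\lambda^3)=-1-e_2-\lambda^2\ge-w$, which proves assertion 2.

For assertion 1, keep $E$ fixed and let $\tau$ vary. The slope of $\zeta_1$ in $\tau$ is $\prod_j(-\lambda v_j)=\lambda^{L-1}$, since the number of plus signs is even. Given $|\zeta|\le\beta(\Lambda')$, choose $\tau=T_{\Lambda',w'}(\zeta)$. This lies in $[1-2\beta(\Lambda'),\beta(\Lambda')]$, so $|\tau|\le1+\lambda^2$. Moreover,
$$
\zeta_1=w+\lambda^{L-1}(\tau-w')=w-\Lambda\rho(|\zeta|-1)=T(\zeta).
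$$
Therefore $T^j(\zeta)=\zeta_j$ for $1\le j\le L$, and assertion 1 follows. ∎

We now nest this construction. Given $L_1,L_2,\dots$, put $n_0=1$ and $n_k=L_1\cdots L_k$. A time $t\ge1$ has *level* $k$ if it is divisible by $n_{k-1}$ but not by $n_k$. Its *position* is then $j(t)=(t/n_{k-1})\bmod L_k\in\{1,\dots,L_k-1\}$.

**Lemma 5.** *Let $v^k\in\{+,-\}^{L_k-1}$, $k\in\mathbb N$, be admissible. There is a $w\in[1,5/4]$ such that, for every $K\in\mathbb N$, every $10^{-4n_K}$-orbit $\zeta[\cdot]$ of $T_{10,w}$ from $0$ satisfies $|\zeta[t]|\le2$ for all $t$, and*
$$
v^k_{j(t)}\,\zeta[t]\ge1\qquad\text{for every time $t$ of level }k\le K.
$$

*Proof.* Put $\Lambda_k=10^{n_k}$. Lemma 4, applied to $\Lambda_{k-1}$ and $v^k$, gives continuous maps $[1,\beta(\Lambda_k)]\to[1,\beta(\Lambda_{k-1})]$. By compactness there is a sequence $(w_k)_{k\ge0}$ in which each $w_k$, $k\ge1$, is mapped to $w_{k-1}$. Set $w=w_0$ and $T_k=T_{\Lambda_k,w_k}$.

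By Lemma 4(1) and induction on $K$, every $\zeta$ with $|\zeta|\le\beta(\Lambda_K)$ satisfies $T_0^{n_K}(\zeta)=T_K(\zeta)$ and
$$
1+\Lambda_K^{-3}\le v^k_{j(t)}T_0^t(\zeta)\le5/4\qquad\text{for }0<t<n_K\text{ of level }k. \tag{4}
$$
Indeed, the induction hypothesis applies to each of the points $T_{K-1}^j(\zeta)$, $0\le j<L_K$.

Suppose that $|\zeta[t]|\le w_K+\Lambda_K^{-3}$ at some multiple $t$ of $n_K$. This is true at $t=0$, and it implies $|\zeta[t]|\le\beta(\Lambda_K)$. Since $T_0$ is $10$-Lipschitz, during the next $n_K$ steps the perturbed orbit stays within $\Lambda_K\cdot\Lambda_K^{-4}$ of the exact orbit of $\zeta[t]$. By (4), the claims hold at the intermediate times. Lemma 4(2), applied to $T_K$, gives $|\zeta[t+n_K]|\le w_K+\Lambda_K^{-3}$, so the argument repeats. ∎

The lemma says nothing about the signs at multiples of $n_K$. The next section must therefore allow arbitrary instructions at those times.

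## 4 Executing rules on all time scales

Let $Q=[0,1]^N$. For each coordinate $i$, fix disjoint sets $G_i^+,G_i^-\subset Q$, and call $i$ *passive* if both are empty. We build a machine with a state $\xi\in Q$ that pushes $\xi_i$ upwards in $G_i^+$ and downwards in $G_i^-$. The scales involved are
$$
\kappa_k=2^{-2^k},\qquad \ell_k=\gamma2^{k-1},\qquad \delta_k=2^{-(\ell_1+\dots+\ell_k)}=2^{-\gamma(2^k-1)},
$$
where $\gamma$ is an even integer chosen below.

A *rule of level $k$* is a triple $(i,\pm,U)$, where $U\subset[-2,2]^N$ is a box with corners in $\kappa_k\mathbb Z^N$ and $Q\cap U(\kappa_k)\subset G_i^\pm$. Its *code* is the vector in $[-2,2]^{3N}$ consisting of the lower corner of $U$, the upper corner of $U$, and $\pm2$ times the $i$-th unit vector.

The machine has two registers. The register $p\in[-2,2]^{3N}$ holds the current rule, and $u\in[0,1]$ limits the size of a push. There are seven instructions and an idle letter $\circ$, which act as follows.

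| letter | new value of $p$ | new value of $u$ |
|---|---|---|
| $\mathsf{push}_\pm$ | $(p_2,\dots,p_{3N},\,p_1/2\pm1)$ | $1-u$ |
| $\mathsf{pop}_\pm$ | $(2(p_{3N}\mp1),\,p_1,\dots,p_{3N-1})$, clipped | $1-u$ |
| $\mathsf{half}$ | $p$ | $1-u/2$ |
| $\mathsf{double}$ | $p$ | $\rho(1-2u)$ |
| $\mathsf{fire}$, $\circ$ | $p$ | $1-u$ |

On $p$, the letter $\mathsf{pop}_\pm$ undoes $\mathsf{push}_\pm$. After $3Nb$ pushes, the $i$-th coordinate of $p$ equals $2^{-b}p_i+\sum_{j=0}^{b-1}\pm2^{-j}$, with freely chosen signs. Taking $b=2^k+3$, we find for each rule of level $k$ a sequence of pushes that brings every $p$ within $\kappa_k/2$ of its code.

The *segment* of this rule consists of these pushes, then the word $\mathsf{half}\ \mathsf{fire}\ \mathsf{double}\ \circ$, and then the corresponding pops in reverse order. Each push and each pop is followed by $\circ$. The *program of level $k$* is
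$$
\Pi_k=\circ\circ\circ\circ\ \ \big[\text{two copies of the segment of each rule of level }k\big]\ \ \circ\,(\mathsf{double}\ \circ)^{\ell_k}\circ(\mathsf{half}\ \circ)^{\ell_k}.
$$
Let $L_k-1$ be its length, which is even.

There are $2^{O(N2^k)}$ rules of level $k$. Hence $L_k\le\gamma\,2^{O(N2^k)}$ and $n_k\le\gamma^k2^{O(N2^k)}$. We can therefore fix $\gamma=O(N)$ so that
$$
24\,n_k\delta_k\le\delta_{k-1}\quad(k\ge1),\qquad 2\delta_{k-1}\le\kappa_k\quad(k\ge2). \tag{5}
$$
Since $n_k\ge L_1+\dots+L_k\ge\ell_1+\dots+\ell_k$, we also have
$$
2^{-n_k}\le\delta_k,\qquad n_k\le1/\delta_k\le\kappa_k^{-\gamma}. \tag{6}
$$

The programs are issued by eight clocks. For an instruction $a$, consider the sign word of length $L_k-1$ whose minus signs are at positions $2$ and $3$ and at the occurrences of $a$ in $\Pi_k$. This word is admissible, because $a$ occurs an even number of times, never twice in a row, and never among the first four letters or as the last. Lemma 5, applied to these words for $k\in\mathbb N$, gives a parameter $w_a$. The words with minus signs only at positions $2$ and $3$ give a reference parameter $w_\circ$.

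**Definition 6.** The map $\Phi$ acts on $X=((\zeta_a)_a,\zeta_\circ,p,u,\xi)$. It first clips $p,u,\xi$ to their cubes. It then performs the following updates simultaneously, and clips $p,u,\xi$ again.

1. Each of the eight clock variables is updated by $T_{10,w}$ with its own parameter.
2. Let $g_a$ be $\min\{-\zeta_a,\zeta_\circ\}$ clipped to $[0,1]$, and let $O_a$ be the action of the letter $a$ on $(p,u)$. The new value of $(p,u)$ is $O_\circ(p,u)$ plus the sum, over the seven instructions, of $O_a(p,u)-O_\circ(p,u)$ clipped coordinatewise to $[-4g_a,4g_a]$.
3. Write $p=(p^-,p^+,p^0)$ with blocks in $\mathbb R^N$, and put
$$
\mu=\min\{u,g_{\mathsf{fire}}\},\qquad \sigma=\rho\Big(\mu-\sum_{j=1}^N\big[\rho(p_j^-+\mu-\xi_j)+\rho(\xi_j+\mu-p_j^+)\big]\Big).
$$
Passive coordinates of $\xi$ are left unchanged. To every other $\xi_i$ we add
$$
\min\{\sigma,\rho(2p_i^0-2)\}-\min\{\sigma,\rho(-2p_i^0-2)\}.
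$$

The initial values of the clocks and of $p,u$ are zero, and the initial value of $\xi$ lies in $Q$.

The map $\Phi$ is a feed-forward ReLU network of depth $O(1)$ and width $O(N)$, with coefficients $O(1)$. Once the passive coordinates are specified, only the eight clock parameters depend on the sets $G_i^\pm$.

Clipping $p,u,\xi$ along an $\eta$-orbit changes them by at most $\eta$ and produces another $\eta$-orbit. We assume from now on that this has been done.

We record three properties of the step size $\sigma$. Always $0\le\sigma\le\mu$. If $\sigma>0$, then the closed ball of radius $\sigma$ around $\xi$ lies in the box $[p^-,p^+]$. If the closed ball of radius $\mu$ around $\xi$ lies in that box, then $\sigma=\mu$.

**Lemma 7.** *Let $K\ge2$ and $\eta\le10^{-4n_K}$. Along every $\eta$-orbit of $\Phi$, the following hold.*

1. *At a time $t$ of level $k\le K$, we have $g_a=1$ if $a$ is the $j(t)$-th letter of $\Pi_k$, and $g_a=0$ otherwise.*
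2. *If that letter is $\mathsf{fire}$, then $p[t]$ is within $\kappa_k$ of the code of the rule to which the segment belongs, and $\delta_{k-1}/4\le u[t]\le2\delta_{k-1}$.*
3. *At every multiple $t$ of $n_K$, we have $u[t]\le2\delta_K$.*

*Proof.* Assertion 1 follows from Lemma 5. At positions $2$ and $3$ the reference clock switches off all gates.

Call the $n_k-1$ steps strictly between two consecutive multiples of $n_k$ a *$k$-block*. It consists of $L_k$ blocks of order $k-1$, separated by the letters of $\Pi_k$. We claim that a $k$-block executed without errors acts, on the whole of $[-2,2]^{3N}\times[0,1]$, by
$$
(p,u)\mapsto(p,F_k(u)),\qquad F_k(u)=\rho(u-1+\delta_k)\in[0,\delta_k]. \tag{7}
$$
This is trivial for $k=0$. Assume it for $k-1$. Then $p$ is affected only by the letters of $\Pi_k$. Each segment brings $p$ within $\kappa_k/2$ of the code before $\mathsf{fire}$, and restores it afterwards.

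After each $(k-1)$-block, write the content of the second register as $\delta_{k-1}\nu$, with $\nu\in[0,1]$. Every letter acts on this register by $u\mapsto\rho(1-cu)$ for some $c\in\{1/2,1,2\}$, and
$$
F_{k-1}\big(\rho(1-c\,\delta_{k-1}\nu)\big)=\delta_{k-1}\,\rho(1-c\nu).
$$
So the letters of $\Pi_k$ act on $\nu$ exactly as they act on $u$ in the table. The four initial idle letters preserve $\nu$, and so does each push or pop together with its idle letter. The middle of a segment acts by
$$
\nu\mapsto1-\nu/2\mapsto\nu/2\mapsto1-\nu\mapsto\nu.
$$
At the time of $\mathsf{fire}$ the register therefore lies in $[\delta_{k-1}/2,\delta_{k-1}]$. The last part of $\Pi_k$ acts by
$$
\nu\mapsto1-\nu\mapsto\min\{2^{\ell_k}(1-\nu),1\}\mapsto\rho\big(1-2^{\ell_k}(1-\nu)\big)\mapsto\rho(\nu-1+2^{-\ell_k}).
$$
The whole $k$-block thus maps $u$ to $\rho(F_{k-1}(u)-\delta_{k-1}+\delta_k)=F_k(u)$. This proves (7).

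Now compare a $K$-block of the perturbed orbit with the error-free execution started from the same $(p,u)$. By assertion 1, both execute the same letters. Each letter is $2$-Lipschitz, so the two differ by at most $2^{n_K}\eta$, which is at most $\delta_K$ by (6). By (5), $\delta_K\le\min\{\kappa_k/2,\delta_{k-1}/4\}$ for $k\le K$. Assertions 2 and 3 follow, the case $t=0$ being clear from $u[0]\le\eta$. ∎

Thus a corrupted instruction can move $\xi$ by only $2\delta_K$, whereas a rule of level $K$ pushes on the larger scale $\delta_{K-1}$. The next theorem is the only consequence we need.

**Theorem 8.** *Let $K\ge2$, $\kappa=\kappa_K$, and $T=1/\delta_K$, and consider an $\eta$-orbit of $\Phi$ with $\eta\le10^{-4n_K}$. Let $D\subset Q$ be a box with $i$-th side $[\alpha,\alpha']$ such that $Q\cap D(5\kappa)\subset G_i^+$. Let $I$ be a finite or infinite time interval beginning at $t_0$. Suppose that $\xi_i[t_0]\ge\alpha$ and that, throughout $I$, all other coordinates of $\xi$ lie in the corresponding sides of $D$. Then, for $t\in I$,*
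$$
\xi_i[t]\ge\alpha-\kappa,\qquad\text{and}\qquad \xi_i[t]\ge\alpha'-\kappa\quad\text{if }t\ge t_0+T.
$$
*The mirror-image statement holds for $G_i^-$.*

*Proof.* Put $n=n_K$, $a=\delta_{K-1}/4$, and $\Delta=3\delta_K$. By (5), $2n\Delta\le a\le\kappa$.

By Lemma 7, each step of $\xi$ consists of at most one *move*, caused by a rule of level at most $K$, and an error of norm at most $\Delta$. Everything that happens at multiples of $n$ is counted as error. A move caused by a rule $(j,\pm,U)$ of level $k$ changes only $\xi_j$, in the direction $\pm$. If it is nonzero, the segment it traverses lies in $Q\cap U(\kappa_k)\subset G_j^\pm$.

Let $t\in I$ and $\xi_i[t]\ge\alpha-\kappa$. A downward move of $\xi_i$ cannot meet $D(5\kappa)$, because $G_i^+$ and $G_i^-$ are disjoint. It therefore begins and ends above $\alpha'$.

For the upward direction, choose a box $U$ with corners in $\kappa\mathbb Z^N$ and $D(3\kappa)\subset U\subset D(4\kappa)$. Then $(i,+,U)$ is a rule of level $K$. Let $\chi$ be the indicator of the times at which it fires. Any $n$ consecutive times include such a time. At these times $[p^-,p^+]\supset D(2\kappa)$ and $a\le\mu\le\kappa$. Hence $\sigma=\mu\ge a$ if $\xi\in D(\kappa)$.

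With $\varphi[t]=\min\{\xi_i[t],\alpha'\}$, these observations give
$$
\varphi[t+1]\ge\min\{\varphi[t]+a\chi[t],\ \alpha'\}-\Delta\qquad\text{for $t\in I$ with }\varphi[t]\ge\alpha-\kappa.
$$
The sum of $a\chi-\Delta$ over any $j$ consecutive times is at least $\frac a2\lfloor j/n\rfloor-n\Delta$. Iterating the inequality therefore yields
$$
\varphi[t]\ge\min\Big\{\alpha+\frac a2\Big\lfloor\frac{t-t_0}{n}\Big\rfloor,\ \alpha'\Big\}-(n+1)\Delta .
$$
Since $(n+1)\Delta\le\kappa$, the condition $\varphi\ge\alpha-\kappa$ persists by induction, and the bound holds on all of $I$. Finally, (5) gives $\frac a2\lfloor T/n\rfloor\ge1$. ∎

## 5 Approximation of continuous functions

It remains to choose the sets $G_i^\pm$. Each input coordinate is placed in a passive variable $z$, which is allowed to drift. Before it has drifted far, two variables $s$ and $s'$ enclose its value from below and from above. From then on, neither can retreat much, and each blocks the advance of the other.

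Let $\psi:[0,1]\to[0,1]$ be the Cantor function. For a dyadic rational $c\in(0,1)$, the set $\psi^{-1}(c)$ is an interval, of length at least $3^{-J}$ if $c\in2^{-J}\mathbb Z$. Let $H_c^-$ and $H_c^+$ be its open lower and upper halves. For three coordinates $z,s,s'$ of $\xi$, declare $z$ passive and define
$$
\begin{aligned}
G_s^+&=\{\psi(s)<\min\{z,\psi(s')\}\}\cup\{s\in H_c^+\text{ for some }c\},\\
G_s^-&=\{s\in H_c^-\text{ for some }c>\min\{z,\psi(s')\}\},\\
G_{s'}^-&=\{\psi(s')>\max\{z,\psi(s)\}\}\cup\{s'\in H_c^-\text{ for some }c\},\\
G_{s'}^+&=\{s'\in H_c^+\text{ for some }c<\max\{z,\psi(s)\}\}.
\end{aligned}\tag{8}
$$
The two sets belonging to each coordinate are disjoint. The definition is symmetric under $(z,s,s')\mapsto(1-z,1-s',1-s)$.

**Lemma 9.** *Let $J\ge4$, let $\kappa=\kappa_K\le3^{-J}/32$, and put $T=1/\delta_K$. Consider an $\eta$-orbit with $\eta\le10^{-4n_K}$ and initial values $(z,s,s')=(z_0,0,1)$, where $z_0\in[1/3,2/3]$. There is a compact interval $S\subset[0,1]$ such that $s[t]\in S$ for all $t\ge T$, and $|\psi-z_0|\le4\cdot2^{-J}$ on $S(5\kappa)$.*

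*Proof.* Let $c_0$ be a point of $2^{-J}\mathbb Z$ nearest to $z_0$, and put $c_i=c_0+i2^{-J}\in(0,1)$ for $|i|\le3$. Let $a_i$ and $b_i$ be the centers of $H_{c_i}^-$ and $H_{c_i}^+$. Each of these halves contains all points within $7\kappa$ of its center. We apply Theorem 8 four times. Sides of $D$ that are not mentioned are $[0,1]$.

*Step 1: no overshoot before time $T$.* Since $z$ is passive, $|z[t]-z_0|\le(T+1)\eta\le\kappa$ for $t\le T$, by (5) and (6). Let $Z=[z_0-\kappa,z_0+\kappa]$, so that $Z(5\kappa)\subset(c_{-1},c_1)$. The box $D=\{z\in Z,\ s'=b_{-1}\}$ satisfies $Q\cap D(5\kappa)\subset G_{s'}^+$, and $s'[0]\ge b_{-1}$. Together with the symmetric argument, this gives
$$
s'[t]\ge b_{-1}-\kappa,\qquad s[t]\le a_1+\kappa,\qquad t\le T.
$$

*Step 2: the enclosure forms.* Take $D=\{z\in Z,\ s'\in[b_{-1}-\kappa,1],\ s\in[0,b_{-2}]\}$. On $Q\cap D(5\kappa)$ we have $\psi(s)\le c_{-2}<c_{-1}\le\min\{z,\psi(s')\}$, so this set lies in $G_s^+$. Using symmetry again, we obtain
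$$
s[T]\ge b_{-2}-\kappa,\qquad s'[T]\le a_2+\kappa .
$$

*Step 3: no retreat.* From here on nothing is assumed about $z$. For $D=\{s=b_{-2}-\kappa\}$, every point of $Q\cap D(5\kappa)$ has $s\in H_{c_{-2}}^+$ and so lies in $G_s^+$. This and the symmetric argument give
$$
s[t]\ge b_{-2}-2\kappa,\qquad s'[t]\le a_2+2\kappa,\qquad t\ge T.
$$

*Step 4: no further advance.* Take $D=\{s=a_3,\ s'\in[0,a_2+2\kappa]\}$. On $Q\cap D(5\kappa)$ we have $s\in H_{c_3}^-$ and $\psi(s')\le c_2<c_3$, so this set lies in $G_s^-$. By Step 1, $s[T]\le a_3$. Hence $s[t]\le a_3+\kappa$ for all $t\ge T$.

The interval $S=[b_{-2}-2\kappa,\,a_3+\kappa]$ has the required properties, because $\psi(S(5\kappa))\subset[c_{-2},c_3]$. ∎

We can now assemble the network.

**Proof of Theorem 2.** Let $N=3d+1$. The state $\xi$ consists of $d$ triples $(z_j,s_j,s_j')$, each governed by (8), and one more coordinate $q$. The initial values are
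$$
(z_j,s_j,s_j')=\big((1+x_j)/3,\ 0,\ 1\big),\qquad q=0.
$$
For $s=(s_1,\dots,s_d)$, let $\hat x(s)$ be the vector $(3\psi(s_j)-1)_j$ clipped to $[0,1]^d$. Put
$$
G_q^+=\{4q-2<f(\hat x(s))\},\qquad G_q^-=\{4q-2>f(\hat x(s))\}.
$$
Apply Lemma 3 to the resulting map $\Phi$ and the readout $\pi(X)=4q-2$. This gives an RNN of hidden dimension $O(d)$ with weights $O(1)$, and $\Gamma=(2d)^{O(1)}$. It depends on $f$ only through the eight clock parameters, and it does not depend on $r$ or $B$.

Fix $r\in(0,1/2]$. Choose the least $J$ with $12\cdot2^{-J}\le r$, and then the least $K$ with $\kappa:=\kappa_K\le3^{-J}/32$. Since $\kappa_K=\kappa_{K-1}^2$, we have $1/\kappa\le r^{-O(1)}$. By (6),
$$
n_K\le T:=1/\delta_K\le r^{-O(d)}.
$$
If $C$ is large enough and $B\ge r^{-Cd}$, then $\eta:=\Gamma2^{-B}\le10^{-4n_K}$. Every $2^{-B}$-run thus determines an $\eta$-orbit to which Theorem 8 and Lemma 9 apply.

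Lemma 9 provides intervals $S_j$ with $s_j[t]\in S_j$ for $t\ge T$. On $\prod_jS_j(5\kappa)$ we have $\|\hat x(s)-x\|\le r$, and hence $|f(\hat x(s))-f(x)|\le\omega_f(r)$. Put
$$
\alpha'=\tfrac14\big(2+f(x)-\omega_f(r)\big)-6\kappa .
$$
If $\alpha'\ge0$, the box $D=\{s_j\in S_j\text{ for all }j,\ q\in[0,\alpha']\}$ satisfies $Q\cap D(5\kappa)\subset G_q^+$. Theorem 8 then gives $q[t]\ge\alpha'-\kappa$ for $t\ge2T$. If $\alpha'<0$, this inequality is trivial. The upper bound is symmetric, so
$$
|4q[t]-2-f(x)|\le\omega_f(r)+28\kappa,\qquad t\ge2T.
$$
By Lemma 3, and allowing for the clipping, $y[t]$ differs from $4q[\lfloor t/L\rfloor]-2$ by at most $5\eta\le\kappa$. Since $29\kappa\le r$ and $2LT\le r^{-Cd}$ for large $C$, the theorem follows. ∎

The hidden states are bounded, so errors in the weights are a special case of errors in the states.

**Corollary 10.** *After enlarging $C$, the estimate of Theorem 2 also holds if, at every step, every entry of $A_h,A_x,A_o,b_h,b_o$ is additionally replaced by an arbitrary number within $2^{-B}$ of its nominal value.*

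*Proof.* Let $\eta_0=10^{-4n_2}/\Gamma$, so that $\log_2(1/\eta_0)\le2^{O(d)}$ by (6). Along every $\eta_0$-run, the clock variables are bounded by $2$ and the other components of $X$ stay close to their cubes. By Lemma 3, $\|h[t]\|\le4\Gamma$. The same bound holds for finite pieces of runs, since these can be continued without errors.

Put $\eta=(4m\Gamma+d+2)\,2^{-B}$. For large $C$, the condition $B\ge r^{-Cd}$ ensures $\eta\le\eta_0$. By induction on $t$, a $2^{-B}$-run with altered weights is then an $\eta$-run of the original RNN. The factor $(2d)^{O(1)}$ in $\eta$ is absorbed by enlarging $C$. ∎

## 6 Necessary features of robust approximation

Our network never settles into a periodic motion, and it tolerates only perturbations that are exponentially small in $1/\epsilon$. We show that neither feature can be avoided in general.

**Theorem 11.** *Suppose that an RNN approximates $f$ robustly. Let $\mathcal P$ be the set of inputs whose unperturbed hidden states converge to a fixed point or a periodic orbit. Then $f(\mathcal P)$ is countable. In particular, if $f$ is continuous and nonconstant, then $\mathcal P\ne[0,1]^d$.*

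*Proof.* Let $F(h)=\rho(A_hh+b_h)$. For each $k$, the map $F^k$ is piecewise affine, so its fixed points form a finite union of convex polyhedra. For each $x\in\mathcal P$ there is a $k$ such that $h[kt]$ converges to a point of one of these polyhedra. It suffices to show that inputs $x,x'$ with the same $k$ and the same polyhedron satisfy $f(x)=f(x')$.

Call the two limits $P$ and $P'$, and let $\eta>0$. Follow the exact run with input $x$ until, at a multiple of $k$, it is within $\eta$ of $P$, and perturb it onto $P$. At each later multiple of $k$, advance by at most $\eta$ along the segment from $P$ to $P'$ until $P'$ is reached. This is possible because $F^k$ fixes the segment pointwise. The result is an $\eta$-run with input $x$ whose output equals $A_oP'+b_o=f(x')$ at all large multiples of $k$. As $\eta$ was arbitrary, robustness gives $f(x)=f(x')$. ∎

The hidden states of the squaring network in [1] converge, so that network is not robust. The same applies to every ReLU RNN that stores its input by converging to a continuum of equilibria.

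**Theorem 12.** *Fix $d,m,M$. There is a $c>0$ such that the following holds for all small $\epsilon$ and all $B\ge1$. Suppose that every $1$-Lipschitz $f:[0,1]^d\to[-1,1]$ admits an RNN of hidden dimension $m$, with weights and unperturbed hidden states bounded by $M$, all of whose $2^{-B}$-runs satisfy $\limsup_t|y[t]-f(x)|\le\epsilon$. Then $B\ge c\,\epsilon^{-d}$.*

*Proof.* Cover the admissible weights by cubes of side $2^{-B}/(mM+d+1)$. At most $2^{c_1B}$ cubes are needed, where $c_1$ depends only on $d,m,M$. If two of the networks lie in the same cube, every exact run of one is a $2^{-B}$-run of the other, so their targets differ by at most $2\epsilon$. Disjoint bumps of height $2\epsilon$ with independent signs give $2^{c_2\epsilon^{-d}}$ admissible targets at mutual distance $4\epsilon$, where $c_2>0$ depends only on $d$. Hence $c_1B\ge c_2\epsilon^{-d}$. ∎

For the same class and fixed hidden dimension, runtime of order at least $\epsilon^{-d}$ is necessary even without perturbations [3, Theorem 1]. The exponent $Cd$ in Theorem 2 is therefore optimal, for both $t$ and $B$, up to the value of $C$.

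## 7 Conclusion and Outlook

Quantifier reversal does not depend on exact weights or exact arithmetic. One ReLU RNN per continuous target reaches every accuracy that its precision allows, up to a power, and keeps that accuracy for all time under adversarial errors. For nonconstant targets, this requires hidden dynamics that are not asymptotically periodic.

We have not optimized the constant $C$, and we do not know whether the sharp exponent of [3] can be attained robustly. Our construction also does not recover the exponential rate that [1] obtains for polynomials. The counting argument of Theorem 12 says nothing about individual targets, and it remains open whether a fixed ReLU RNN can approximate $x$ or $x^2$ with an eventual error of $O(\eta^c)$ for some $c>0$.
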